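# Sharp Thresholds for the Submodularity of the Value of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Powell base their finite-time analysis of the knowledge-gradient policy on the assumption that the value of information is submodular. They prove the assumption for two independent normal alternatives with equal prior means, and suggest that in larger problems it can be secured by reducing the measurement noise. We determine how far this extends to $M$ alternatives with equal prior means. For independent beliefs, submodularity holds at every noise level exactly when $M\le3$. For large $M$ it requires a ratio of noise variance to prior variance of at most $(2+o(1))/\log_2M$ under identical priors, and about $9.41/M$ under the least favorable prior variances. Both thresholds are sharp. For correlated beliefs, reducing the noise need not help. With $M\ge3$ exchangeable alternatives there is a critical correlation $\rho_*=0.1154\ldots$, the same for every $M$. Above it no noise level gives submodularity, and below it we find the sharp noise threshold. For any prior with equal variances and nonnegative correlations, a single correlation of at least $1/6$ rules out submodularity at every noise level.

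## 1 Introduction

In a ranking and selection (R&S) problem, a decision maker spends a budget of noisy measurements on finitely many alternatives and then picks the one that looks best. The expected gain from a fixed allocation of measurements is its value of information. If this function is submodular, every measurement makes every further measurement less valuable, and the theory of greedy algorithms becomes available. We ask when this happens in the standard normal model.

The Bayesian formulation goes back to Raiffa and Schlaifer [2]. Gupta and Miescke [3] and Frazier, Powell and Dayanik [4, 5] developed the one-step look-ahead rule known as the knowledge-gradient (KG) policy. Building on Nemhauser, Wolsey and Fisher [6], Wang and Powell [1] state a $1-1/e$ guarantee for KG under the assumption that the value of information is a submodular multi-set function. They verify the assumption for two independent alternatives with equal prior means. For more alternatives and for correlated beliefs they leave it unverified, and propose averaging repeated experiments as a way to obtain it [1, Section 5].

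Radner and Stiglitz [7] showed that information can have increasing returns, and Keppo, Moscarini and Smith [8] analyzed this in a two-state Gaussian model. In R&S, Frazier and Powell [9] showed that the value of measuring an alternative can form an S-curve, and that it becomes concave once all alternatives have been measured enough. Paes Leme, Stein, Teng and Worah [10] proved submodularity of the set function obtained by giving a common variance to a subset of independent centered normal variables. In R&S terms, this is the case of identical independent priors with no repeated measurements.

Related questions arise in sensor selection. Krause and Guestrin [11] showed that decision-theoretic value of information need not be submodular, and Chen and Waggoner [12] use its submodularity to define informational substitutes. Conditions for diminishing returns of Gaussian measurements under variance-type criteria are studied in [13, 14]. To our knowledge, the boundary of submodularity in R&S has not been located before.

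We make three contributions, all for equal prior means. First, we show that the two-alternative theorem of [1] extends to three alternatives and fails for every independent prior on four or more. We then locate the critical noise level of an independent prior through a single scalar equation. Second, for exchangeable priors we find both the critical correlation and the critical noise level. Third, we show that for priors with equal variances and nonnegative correlations, including the correlated priors in the experiments of [1], averaging cannot produce submodularity once some correlation reaches $1/6$. These results concern the assumption of [1]. None of our proofs uses the guarantee derived from it.

Sections 2 and 3 set up the model and the value of information. Section 4 treats independent beliefs and Section 5 correlated beliefs. Section 6 applies the results to the test problems of [1]. The longer proofs are in the appendix.

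## 2 Ranking and Selection Problems

Let $\mathcal X=\{1,\dots,M\}$ with $M\ge2$. The unknown means have a prior $\mu\sim\mathcal N(\theta^0,\Sigma)$ with $\Sigma$ positive definite. Throughout, the prior means are equal, and we translate them to $0$. A measurement of alternative $i$ returns $\mu_i$ plus independent $\mathcal N(0,\sigma_W^2)$ noise, where $\sigma_W>0$.

An allocation $z\in\mathbb N^M$, where $\mathbb N=\{0,1,\dots\}$, measures alternative $i$ exactly $z_i$ times. This is equivalent to one observation of $\mu_i$ with noise variance $\sigma_W^2/z_i$. We write $\theta(z)$ for the resulting vector of posterior means.

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The symbols $\zeta,\zeta_1,\zeta_2,\dots$ denote independent standard normal variables, and $e_i$ is the $i$th unit vector. We write $x_\pm=\max(\pm x,0)$.

## 3 The Value of Information

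The value of information of an allocation is $v(z)=\mathbb E\max_i\theta_i(z)$.

**Definition 3.1** ([1]). The function $v$ is *submodular* if, for all $z\in\mathbb N^M$ and all $i,j\in\mathcal X$,
$$v(z+e_i+e_j)-v(z+e_i)-v(z+e_j)+v(z)\le0 .$$

We call these the *cross* inequalities when $i\ne j$ and the *diagonal* inequalities when $i=j$. In counterexamples we may take some alternatives to be measured exactly. By continuity, a strict violation persists when they are measured sufficiently often.

**Lemma 3.2.** *If $v$ is submodular at noise variance $\sigma_W^2$, it is submodular at noise variance $\sigma_W^2/n$ for every integer $n\ge1$.*

*Proof.* The new value of information is $z\mapsto v(nz)$. Each of its second differences is a sum of $n^2$ second differences of $v$. ∎

We use two classical formulas. For integrable $Y$,
$$\mathbb EY=\int_{\mathbb R}\big[1_{\{x>0\}}-\mathbb P(Y\le x)\big]\,dx. \tag{1}$$
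For points $c_i\in\mathbb R^2$ and $\eta\sim\mathcal N(0,C)$, Cauchy's perimeter formula gives
$$\mathbb E\max_i c_i^T\eta=\frac1{2\sqrt{2\pi}}\sum_{d}\sqrt{d^TCd}. \tag{2}$$
Here $d$ ranges over the edge vectors of the convex hull of the $c_i$, and a segment has two edges. In particular, the expected maximum of three centered jointly normal variables is $(2\sqrt{2\pi})^{-1}$ times the sum of the standard deviations of their three differences.

## 4 Analysis of Submodularity for Independent Beliefs

Let $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\lambda_i=\sigma_W^2/\sigma_i^2$. The $\theta_i(z)$ are independent centered normal variables with variances $t_i=\sigma_i^2z_i/(z_i+\lambda_i)$. We first show that only the diagonal inequalities can fail, and then determine when they do.

### 4.1 The Reduction to a Single Alternative

The first lemma rests on the single crossing of normal distribution functions with a common mean, familiar in economics as the rotation order [15].

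**Lemma 4.1.** *The cross inequalities hold for all variances and all noise levels.*

*Proof.* Let $F_l$ be the distribution function of $\theta_l$, and $\Delta F_l$ its change under one more measurement. By (1), the second difference equals $-\int\Delta F_i\,\Delta F_j\prod_{l\ne i,j}F_l\,dx$. Both $\Delta F_i$ and $\Delta F_j$ are nonnegative for $x<0$ and nonpositive for $x>0$. ∎

Fix $i$ and the allocation to the other alternatives. Put $Y=\max_{j\ne i}\theta_j/\sigma_i$ and $A(x)=\mathbb P(|Y|\le x)$. By (1), the gain from $n$ measurements of $i$ is
$$u(n)=\sigma_i\,U(1+\lambda_i/n),\qquad U(s)=\int_0^\infty\bar\Phi(x\sqrt s)A(x)\,dx, \tag{3}$$
with $u(0)=0$. The diagonal inequalities say that $u$ is concave on $\mathbb N$.

**Lemma 4.2.** *Let $X$ have density proportional to $x\phi(x)A(x)$ on $(0,\infty)$, and let $\ell=(1+\mathbb EX^2)/2$. Then*
$$U''(s)\le-\ell\,U'(s)\quad(s\ge1),\qquad u(2)\le e^{\lambda_i\ell/2}u(1). \tag{4}$$
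*If $\lambda_i\ell\le2\ln2$, then $u$ is concave on $\mathbb N$.*

*Proof.* The function
$$-U'(s)=\frac1{2\sqrt s}\int_0^\infty x\phi(x\sqrt s)A(x)\,dx$$
is a mixture of log-convex functions, so it is log-convex. Its logarithmic derivative at $s=1$ is $-\ell$, which gives the first inequality. Integrating that inequality over $[s,\infty)$ gives $-U'\le\ell U$, and hence the second.

If $\lambda_i\ell\le2\ln2$, then $u(2)\le2u(1)$. Moreover, for real $n\ge1$,
$$u''(n)\le\sigma_i\lambda_in^{-4}(-U')(\lambda_i\ell-2n)\le0 .\qquad∎$$

### 4.2 The Three-Alternative Case

**Theorem 4.3.** *If $M\le3$, then $v$ is submodular for all prior variances and all noise levels. If $M\ge4$, then for every choice of prior variances, $v$ is not submodular when $\sigma_W$ is sufficiently large.*

*Proof.* For $M\le3$, formula (2) shows that $v$ is a positive multiple of $\sum_{i<j}\sqrt{t_i+t_j}$. This is concave in each $z_i$, and Lemma 4.1 gives the cross inequalities.

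Now let $m=M-1\ge3$. As $\sigma_W\to\infty$,
$$\sigma_Wv(z)\to\tilde v(z)=\mathbb E\max_i\sigma_i^2\sqrt{z_i}\,\zeta_i .$$
Choose real $z_2,\dots,z_M$ so that the corresponding variables have variance one. The gain from giving the first variable variance $t$ is $w(t)=\int_0^\infty\bar\Phi(x/\sqrt t)[\Phi(x)^m-\bar\Phi(x)^m]\,dx$. For a constant $c>0$,
$$\Phi(x)^m-\bar\Phi(x)^m=c\Big[x+\Big(\frac{2(m-1)(m-2)}\pi-1\Big)\frac{x^3}6\Big]+O(x^5).$$
The cubic coefficient is positive because $4>\pi$. Hence $w(t)=c_1t+c_2t^2+O(t^3)$ with $c_2>0$, and $w(2t)>2w(t)$ for small $t$.

Thus $\tilde v(z-z_1e_1)+\tilde v(z+z_1e_1)>2\tilde v(z)$ for some real $z$. By continuity and homogeneity, this holds for some integer $z$. It then holds for $v$ whenever $\sigma_W$ is large. ∎

### 4.3 The Critical Noise Level

Let $h=\phi/\Phi$, a decreasing function. For $a\ge0$,
$$ah(a)\le2a\phi(a)\le\Phi(a)-\bar\Phi(a)\le1. \tag{5}$$

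**Lemma 4.4.** *Let $s_j$ be the standard deviation of $\theta_j/\sigma_i$. With the sum taken over the measured alternatives $j\ne i$,*
$$0\le\frac{A'(x)}{A(x)}-\sum_j\frac{h(x/s_j)}{s_j}\le\frac1x\qquad(x>0).$$

*Proof.* Put $a_j=x/s_j$. If some $j\ne i$ is unmeasured, then $A=\prod_j\Phi(a_j)$ and the middle expression vanishes. Otherwise $A=\prod_j\Phi(a_j)-P$, where $P=\prod_j\bar\Phi(a_j)$. The middle expression, multiplied by $xA$, is then
$$P\sum_j\frac{a_jh(a_j)}{\bar\Phi(a_j)}\le P\sum_j\Big(\frac{\Phi(a_j)}{\bar\Phi(a_j)}-1\Big)\le P\Big(\prod_j\frac{\Phi(a_j)}{\bar\Phi(a_j)}-1\Big)=A.\qquad∎$$

Label the alternatives so that $\sigma_1$ is smallest, and put $\lambda=\lambda_1$ and $r_j=\sigma_1/\sigma_j$. Let $\xi$ be the unique positive solution of
$$\xi=\sum_{j=2}^Mr_j\,h(r_j\xi). \tag{6}$$
Thus $\xi$ is the mode of $\mu_1/\sigma_1$ given that alternative 1 is the best.

**Theorem 4.5.** *The value of information is submodular if*
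$$\lambda\le\frac{4\ln2}{(\xi+4)^2}.$$
*When $\xi\ge9$, it is not submodular if*
$$\lambda\ge\frac{4\ln2}{(\xi-4)^2}.$$

*Proof.* For the first claim, fix $i$ and put $\kappa=\sigma_i/\sigma_1\ge1$. Put $\xi'=\xi\sqrt{1+\lambda}$, so that $\xi'\le\xi+\lambda\xi/2<\xi+0.1$. A measured alternative $j$ has $\kappa r_j\le1/s_j\le\kappa r_j\sqrt{1+\lambda}$.

For $x\ge\xi$, the terms $j\ge2$ in Lemma 4.4 therefore sum to at most $\kappa\xi'$. The term $j=1$, if present, is at most $1/x$ by (5). So the density of $X$ in Lemma 4.2 has logarithmic derivative at most $3/x+\kappa\xi'-x$. For $x\ge x_0:=\kappa\xi'+2$ this is at most $x_0-x$. By comparison of likelihood ratios, $X$ is stochastically dominated by $x_0+|\zeta|$. Hence
$$2\lambda_i\ell\le\frac\lambda{\kappa^2}\big[1+(\kappa\xi'+3)^2\big]\le\lambda(\xi+4)^2\le4\ln 2. \tag{7}$$
Lemmas 4.1 and 4.2 give submodularity.

For the second claim, take $i=1$ and let all other alternatives be measured exactly. We use the Mills ratio bounds $a\bar\Phi(a)\le\phi(a)\le(a+1)\bar\Phi(a)$ for $a\ge0$. For $s\ge1$, the first bound gives
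$$-U'(s)/U(s)\ge\tfrac12\mathbb EX_s^2,$$
where $X_s$ has density proportional to $\bar\Phi(x\sqrt s)A(x)$ on $(0,\infty)$.

By Lemma 4.4, $A'/A\ge\xi$ on $(0,\xi]$. On $(0,x_1)$, where $x_1=\xi/s-1$, the density of $X_s$ thus has logarithmic derivative at least $\xi-\sqrt s-sx\ge x_1-x$. So $X_s$ stochastically dominates $x_1-|\zeta|$, and $\mathbb EX_s\ge\xi/s-2$. Integrating over $s\in[1+\lambda/2,1+\lambda]$, we obtain for every $\lambda>0$
$$\ln\frac{u(2)}{u(1)}\ge\frac\lambda4\Big(\frac\xi{1+\lambda}-2\Big)_+^2 . \tag{8}$$

Let $\lambda_0=4\ln2/(\xi-4)^2$. By Lemma 3.2 it suffices to treat $\lambda\in[\lambda_0,2\lambda_0)$. Since $\xi\ge9$, we have $\lambda\xi<2$, and so $\xi/(1+\lambda)>\xi-2$. Then (8) gives $u(2)>2u(1)$. ∎

Let $\gamma=\max_{a>0}ah(a)=0.2945\ldots$, attained at $a_*\approx0.84$.

**Corollary 4.6.** *Fix $\varepsilon\in(0,1)$ and let $M$ be sufficiently large.*

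1. *With equal prior variances, $v$ is submodular if $\lambda\le(2-\varepsilon)/\log_2M$, and is not submodular if $\lambda\ge(2+\varepsilon)/\log_2M$.*
2. *With arbitrary prior variances, $v$ is submodular if $\lambda\le(1-\varepsilon)\,4\ln2/(\gamma M)$. For some prior variances, it is not submodular at any $\lambda\ge(1+\varepsilon)\,4\ln2/(\gamma M)$.*

*Proof.* With equal variances, (6) gives $\xi^2\sim2\ln M$. In general it gives $\xi^2\le\gamma(M-1)$, with equality when $r_j=a_*/\sqrt{\gamma(M-1)}$ for all $j\ge2$. ∎

Here $4\ln2/\gamma\approx9.41$. Beyond the threshold the failure can be large. For the extremal variances and any fixed $\lambda$, (8) shows that the second measurement of an alternative can be worth $e^{\Omega(M)}$ times the first.

## 5 Analysis of Submodularity for Correlated Beliefs

With correlation, the cross inequalities can also fail. Measuring $j$ reveals something about a component shared with $i$, which makes a measurement of $i$ easier to interpret. We quantify this effect for exchangeable beliefs in Sections 5.1 and 5.2, and treat general covariance matrices in Section 5.3.

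### 5.1 The Critical Correlation

Suppose all variances equal $\sigma^2$ and all correlations equal $\rho\in(0,1)$. Put
$$\tau=\frac{1-\rho}\rho,\qquad\lambda=\frac{\sigma_W^2}{(1-\rho)\sigma^2},$$
and scale so that $(1-\rho)\sigma^2=1$. Then $\mu_i=\eta_0+\eta_i$ with independent $\eta_0\sim\mathcal N(0,1/\tau)$ and $\eta_i\sim\mathcal N(0,1)$. The common component has mean zero, so $v=\mathbb E\max_iy_i$, where $y_i$ is the posterior mean of $\eta_i$.

Let $S$ be the set of measured alternatives, $t_i=z_i/(z_i+\lambda)$, and $T=\tau+\sum_it_i$. Then $y_i=0$ for $i\notin S$, and $(y_i)_{i\in S}$ has covariance
$$C=\big[\operatorname{diag}(1/t)+\mathbf 1\mathbf 1^T/\tau\big]^{-1}=\operatorname{diag}(t)-tt^T/T. \tag{9}$$
We write $v=G_S(t)$. The function $G_S$ is smooth on $(0,\infty)^S$ and depends on $M$ only through whether $S=\mathcal X$. If $\partial_i\partial_jG_S(\mathbf 1)>0$ for some $i\ne j$, then at every noise level a cross inequality fails for large allocations on $S$.

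**Theorem 5.1.** *For $M=2$ and any noise level, $v$ is submodular if and only if $\rho\le1/7$.*

*Proof.* We have $v=\sqrt{q/(2\pi)}$ with $q=t_1+t_2-(t_1-t_2)^2/T$. Put $d=(t_1-t_2)/T\in(-1,1)$. Then
$$\partial_1q=(1-d)^2,\quad\partial_2q=(1+d)^2,\quad\partial_1^2q=-\frac{2(1-d)^2}T,\quad\partial_1\partial_2q=\frac{2(1-d^2)}T .$$
So $v$ is increasing and concave in each $t_i$, hence concave in each $z_i$. The sign of $\partial_1\partial_2\sqrt q$ is that of $4(t_1+t_2)/T-1-3d^2$. This is nonpositive on $[0,1]^2$ if $\tau\ge6$, and positive at $(1,1)$ if $\tau<6$. ∎

Now let $M\ge3$ and $S=\{1,2\}$. Applying (2) to $y_1$, $y_2$ and $0$ gives
$$2\sqrt{2\pi}\,G_S=\sqrt q+\sqrt{t_1-t_1^2/T}+\sqrt{t_2-t_2^2/T}. \tag{10}$$
At $t=\mathbf 1$, where $T=\tau+2=(1+\rho)/\rho$,
$$2\sqrt{2\pi}\,\partial_1\partial_2G_S=\frac{8-T}{8\sqrt2\,T}+\frac{3\sqrt{1-1/T}}{2T^2}. \tag{11}$$
Since $T(T-8)/\sqrt{1-1/T}$ increases for $T\ge8$, this expression changes sign exactly once. It is negative for $\rho<\rho_*$ and positive for $\rho>\rho_*$, where $\rho_*=0.1154\ldots$ is the root in $(0,1/7)$ of
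$$(1+\rho)^3(1-7\rho)^2=288\rho^4 .$$

The next proposition shows that (11) is the only obstruction at low noise, whatever the number of alternatives. Its proof is in Appendix A.1. For $|S|=k$ and distinct $i,j\in S$, write
$$V_k=G_S(\mathbf 1),\qquad D_k=\partial_iG_S(\mathbf 1),\qquad H_k=\partial_i\partial_jG_S(\mathbf 1),\qquad V_0=0 .$$

**Proposition 5.2.** *Let $M\ge3$ and $\rho<\rho_*$. Then $V_k>V_{k-1}$ and $D_k>0$ for $1\le k\le M$. For $1\le k<M$,*
$$V_{k+1}-2V_k+V_{k-1}<0,\qquad D_{k+1}<D_k,\qquad H_{k+1}<0 .$$

**Theorem 5.3.** *Let $M\ge3$. If $\rho>\rho_*$, then $v$ is not submodular at any noise level. If $\rho<\rho_*$, then $v$ is submodular at all sufficiently small noise levels.*

*Proof.* The first claim follows from (11). For the second, put $\nabla_iG_S=G_S-G_{S\setminus\{i\}}$, and let $\mathcal D_i$ stand for either $\nabla_i$ or $\partial_i$. Consider the following conditions, for all $S$, all $t\in[1/(1+\lambda),1]^S$, all $i\in S$ and all $j\in S\setminus\{i\}$:
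$$\mathcal D_i\mathcal D_jG_S\le0, \tag{12}$$
$$(1-t_i)\,\partial_i^2G_S\le2\,\partial_iG_S, \tag{13}$$
$$\nabla_iG_S\big|_{t_i=2/(2+\lambda)}\le2\,\nabla_iG_S\big|_{t_i=1/(1+\lambda)}. \tag{14}$$
A first measurement of $i$ acts as $\nabla_i$, and a later one as an integral of $\partial_i$. So (12) gives the cross inequalities. Condition (13) is concavity in real $z_i\ge1$, and (14) is the diagonal inequality at $z_i=0$.

By Proposition 5.2, all three conditions hold strictly at $\lambda=0$. By continuity they hold for small $\lambda$. ∎

Up to relabeling, only finitely many functions $G_S$ have $|S|\le K$. The proof therefore also gives a number $\lambda_K>0$, independent of $M\ge3$, such that (12)–(14) hold whenever $|S|\le K$ and $\lambda\le\lambda_K$.

### 5.2 The Critical Noise Level for Exchangeable Beliefs

For large sets $S$ we compare with independent beliefs. Let $G^0_S$ be defined like $G_S$ but with covariance $\operatorname{diag}(t)$, and put $R_S=G_S-G^0_S$. The following estimates are proved in Appendix A.2.

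**Proposition 5.4.** *Fix $\rho$ and let $k=|S|$ be sufficiently large. Uniformly in $M$, in $t\in[0.99,1]^S$ and in distinct $i,j\in S$,*
$$\mathcal D_iG_S^0\ge k^{-1.05},\qquad-\mathcal D_i\mathcal D_jG_S^0\ge k^{-2.1},$$
$$|\mathcal D_iR_S|+|\partial_i^2R_S|=O(k^{-1.4}),\qquad|\mathcal D_i\mathcal D_jR_S|=O(k^{-2.35}).$$

**Theorem 5.5.** *Fix $\rho\in(0,\rho_*)$ and $\varepsilon\in(0,1)$, and let $M$ be sufficiently large. Then $v$ is submodular if*
$$\sigma_W^2\le\frac{(2-\varepsilon)(1-\rho)\sigma^2}{\log_2M},$$
*and is not submodular if*
$$\sigma_W^2\ge\frac{(2+\varepsilon)(1-\rho)\sigma^2}{\log_2M}.$$

*Proof.* Suppose $\lambda\le(2-\varepsilon)/\log_2M$. The bound (7) applies to $G^0$, with $\xi^2\sim2\ln M$, and its proof allows all real $t\in[1/(1+\lambda),1]^S$. It gives $\lambda\ell\le(2-\varepsilon/2)\ln2$. By (4), $G^0$ satisfies (14) with $2^{1-\varepsilon/4}$ in place of the factor $2$. Since $\nabla_iG_S^0=U(1/t_i)$, (4) also gives
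$$(1-t_i)\,\partial_i^2G^0_S\le\lambda(1+\lambda)\ell\;\partial_iG^0_S\le1.5\,\partial_iG^0_S .$$

By Proposition 5.4, $G^0$ thus satisfies (12) with margin $k^{-2.1}$, and (13) and (14) with margins of order $k^{-1.05}$. These margins exceed the contributions of $R$ once $k>K(\rho,\varepsilon)$. For $k\le K$ the conditions hold because $\lambda\le\lambda_K$ when $M$ is large.

Now suppose $\lambda\ge(2+\varepsilon)/\log_2M$. By Lemma 3.2 we may assume that $\lambda$ is less than twice this bound. Take $S=\mathcal X$ and $t_j=1$ for $j\ne1$. By (8), under $G^0$ two measurements of alternative 1 are worth at least $2^{1+\varepsilon/4}$ times as much as one. By Proposition 5.4, passing to $G$ changes both gains by a factor $1+o(1)$. So a diagonal inequality fails. ∎

One measurement of each alternative collects exactly a fraction $(1+\lambda)^{-1/2}$ of the value of perfect information, by (9). Under the hypotheses of Theorem 5.5, submodularity therefore forces this fraction to be at least $1-(1+o(1))/\log_2M$.

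### 5.3 General Covariance Matrices

The obstruction at moderate correlation does not depend on exchangeability. The proof of the next theorem, in Appendix A.3, measures only the two most correlated alternatives.

**Theorem 5.6.** *Let $M\ge2$, and let the prior have equal means, equal variances and nonnegative correlations. If two alternatives have correlation at least $1/6$, then $v$ is not submodular at any noise level.*

By Theorem 5.1, the constant $1/6$ cannot be replaced by $1/7$.

## 6 Consequences for the Test Problems

The Equal-prior problem of [1] uses independent normal beliefs with $M=100$, $\sigma_i=10$ and $\sigma_W=100$, so $\lambda=100$. Let all alternatives but one be measured exactly. Then (3) gives
$$U(101)\le\Phi(1)^{99}\int_0^\infty\bar\Phi(10x)\,dx+\int_1^\infty\bar\Phi(10x)\,dx<10^{-8},$$
$$U(2)\ge0.1\,\bar\Phi(3)A(2)>10^{-5}.$$
Thus $u(100)>1000\,u(1)$, whereas submodularity would require $u(100)\le100\,u(1)$.

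The correlated experiments of [1] use a constant prior mean and a squared exponential covariance. Theorem 5.6 applies to such a prior as soon as two design points have correlation at least $1/6$. In that case no amount of averaging makes the value of information submodular.

## 7 Conclusion

The two-alternative submodularity theorem of Wang and Powell extends to three independent alternatives and no further. With many alternatives, submodularity depends on the noise, and we have found the sharp thresholds for identical priors, for the least favorable independent priors, and for exchangeable priors. Averaging repeated measurements restores the property for independent beliefs, but it cannot do so above a small critical correlation.

We have not treated unequal prior means, negative correlations, or the boundary case $\rho=\rho_*$. The best constant in Theorem 5.6 lies between $1/7$ and $1/6$, and we have not determined it.

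## A Proofs

### A.1 Proof of Proposition 5.2

The assumption $\rho<\rho_*$ implies $\tau>7.6$. Let $S=\{1,\dots,k\}$, and let $\chi=1$ if $k<M$ and $\chi=0$ otherwise. On $\mathbb R^S$, let $f(y)$ be the largest coordinate, with $0$ included in the maximum when $\chi=1$. Then $G_S=\mathbb Ef(y)$. For a linear form $L$ in $y$, we write $\mathbb E[\delta(L)W]$ for the density of $L$ at $0$ times $\mathbb E[W\mid L=0]$.

**Derivative formulas.** The distributional Hessian of $f$ is
$$\sum_{l<m}(e_l-e_m)(e_l-e_m)^T\delta(y_l-y_m)1_{\{y_l=f(y)\}}+\chi\sum_le_le_l^T\delta(y_l)1_{\{f(y)=0\}} .$$
Put $a_i=e_i-t/T$. From (9),
$$\partial_iC=a_ia_i^T,\qquad\partial_ja_i=-a_j/T,\qquad C^{-1}a_i=e_i/t_i .$$
Let $p$ be the density of $y$, and let $\partial_a$ denote the derivative in $y$ along $a$. Then $\partial_ip=\frac12\partial_{a_i}^2p$. For $i\ne j$ we also have $\partial_{a_i}\partial_{a_j}p=\big(\frac{y_iy_j}{t_it_j}+\frac1T\big)p$ and $\partial_i\partial_jp=\frac14\partial_{a_i}^2\partial_{a_j}^2p-\frac1T\partial_{a_i}\partial_{a_j}p$. Integration by parts gives
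$$\partial_iG_S=\tfrac12\mathbb E\,\partial_{a_i}^2f,\qquad\partial_i\partial_jG_S=\tfrac14\mathbb E\Big[\partial_{a_i}\partial_{a_j}f\cdot\Big(\frac{y_iy_j}{t_it_j}-\frac3T\Big)\Big]. \tag{15}$$
The first expression is strictly positive, and $G_S\to G_{S\setminus\{i\}}$ as $t_i\to0$. Hence $D_k>0$ and $V_k>V_{k-1}$.

From now on $t=\mathbf 1$ and $T=\tau+k$. Put
$$c_k=2^{-k}\sqrt{2/\pi},\qquad w=\mathbb E[\delta(y_1)1_{\{y\le0\}}],\qquad w'=\mathbb E[\delta(y_1-y_2)1_{\{y_1=f(y)\}}].$$
Given $y_1=0$, the other coordinates are negatively correlated. By Slepian's inequality [16], the probability that they are all negative is at most its value $2^{1-k}$ under independence. Hence $(1-1/T)w\le c_k$.

Since $f$ is positively homogeneous, Gaussian integration by parts gives $V_k=\operatorname{tr}(C\,\mathbb E\operatorname{Hess}f)$. Together with (15), this yields
$$\frac{V_k}k=(k-1)w'+\chi\Big(1-\frac1T\Big)w,\qquad2D_k=(k-1)w'+\chi\Big(1-\frac2T+\frac k{T^2}\Big)w .$$
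Therefore
$$0\le\frac{V_k}k-2D_k=\frac{\chi\tau w}{T^2}\le\frac{c_k}T. \tag{16}$$

We also use the representation $y_l=\zeta_l-(1-\beta)\bar\zeta$, where $\beta=\sqrt{\tau/T}$ and $\bar\zeta$ is the mean of $\zeta_1,\dots,\zeta_k$. Recall that $\bar\zeta$ is independent of the differences $\zeta_l-\bar\zeta$.

**Second differences of $V_k$.** Let $m_k=\mathbb E\max(0,\zeta_1,\dots,\zeta_k)$ and $d_k=m_k-V_k$. Then $d_0=0$ and $d_M\ge0$. For $1\le k<M$,
$$d_k=\mathbb E(\max_l\zeta_l)_--\mathbb E(\max_ly_l)_-,$$
which is nonnegative by convexity. Restricting to the event that all $\zeta_l$ are negative gives
$$d_k\le(1-\beta)\,\mathbb E\big[|\bar\zeta|;\ \max_l\zeta_l<0\big]=(1-\beta)c_k\le\frac{kc_k}{2\tau}.$$

Put $\Delta_k=2m_k-m_{k-1}-m_{k+1}=\int_0^\infty\Phi^{k-1}\bar\Phi^2dx$. Substitute $\Phi=(1+s)/2$, use $\phi\le(2\pi)^{-1/2}$, and keep the terms of degree at most two in $(1+s)^{k-1}$. This gives
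$$\Delta_k\ge\frac{\pi c_k}4\int_0^1(1+s)^{k-1}(1-s)^2ds\ge\frac{\pi c_k}{240}(k^2+2k+17). \tag{17}$$
Now $k^2+2k+17\ge10.2k$ and $10.2\pi/240>1/7.6$, so $\Delta_k>2d_k$. Hence
$$V_{k+1}-2V_k+V_{k-1}\le-\Delta_k+2d_k<0 .$$

**Monotonicity of $D_k$.** Let $2\le k<M$. By (16) and the identity $(k+1)m_k-km_{k+1}=\sum_{j\le k}j\Delta_j$,
$$2k(k+1)(D_k-D_{k+1})\ge\sum_{j\le k}j\Delta_j-k(k+1)c_k\Big(\frac1{2\tau}+\frac1{\tau+2}\Big).$$
By (17), $\Delta_1+2\Delta_2>0.23$. The subtracted term is less than $1.2\times0.17=0.204$. So $D_k>D_{k+1}$.

For $k=1$, put $r=1/(\tau+2)<0.105$. Differentiating $G_{\{1\}}=\sqrt{(t_1-t_1^2/T)/(2\pi)}$ and (10) gives
$$2\sqrt{2\pi}D_1=\Big(1-\frac r{1-r}\Big)^{3/2}\ge1-1.7r,$$
$$2\sqrt{2\pi}D_2=\frac1{2\sqrt2}+\frac{(1-r)^2+r^2}{2\sqrt{1-r}}\le0.854-\frac r2 .$$
The difference is at least $0.146-1.2r>0$.

**The sign of $H_k$.** For $k=2$ this is (11). For $k\ge3$, (15) gives $4H_k=-I+\chi I'$, where
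$$I=\mathbb E\big[\delta(y_1-y_2)1_{\{y_1=f(y)\}}(y_1^2-3/T)\big],$$
$$I'=\frac{6(T-1)}{T^3}w+\frac{k-2}{T^2}\,\mathbb E\big[\delta(y_3)1_{\{y\le0\}}(y_1y_2-3/T)\big].$$
By (9), $p(y)\le\beta^{-1}\prod_l\phi(y_l)$. Dropping the term $-3/T$ in $I'$, we get
$$I'\le c_k\Big[\frac6{T^2}+\frac2\pi\,\frac{k-2}{T^{3/2}\tau^{1/2}}\Big].$$

To bound $I$, write $\langle W\rangle=\mathbb E[\delta(\zeta_1-\zeta_2)1_{\{\zeta_1=\max_l\zeta_l\}}W]$. This weight depends only on the differences $\zeta_l-\bar\zeta$. Averaging over $\bar\zeta$ first gives $\langle y_1^2\rangle=\langle\zeta_1^2\rangle-\langle1\rangle/T$ and, by convexity, $\langle(y_1)_-^2\rangle\le\langle(\zeta_1)_-^2\rangle$. Hence
$$I\ge\langle(y_1)_+^2\rangle-\frac3T\langle1\rangle\ge\int_0^\infty x^2\phi^2\Phi^{k-2}dx-\frac4T\int_{\mathbb R}\phi^2\Phi^{k-2}dx .$$
Since $\Phi^{k-2}+\bar\Phi^{k-2}\le\Phi^{k-3}$ on $(0,\infty)$,
$$I\ge\int_0^\infty\Big(x^2\Phi-\frac4T\Big)\Phi^{k-3}\phi^2\,dx .$$

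The measure $\phi^2dx$ on $(0,\infty)$ has mass $1/(4\sqrt\pi)$. In polar coordinates one finds that the mean of $x^2\Phi$ under it is
$$\frac14+\frac1{2\pi}\Big(\arctan\frac1{\sqrt2}+\frac{\sqrt2}3\Big)>0.422>\frac4T .$$
Both $x^2\Phi$ and $\Phi^{k-3}$ are nondecreasing, and $\Phi^{k-3}\ge2^{3-k}$. Chebyshev's association inequality therefore gives $I\ge\sqrt2\,c_k(0.422-4/T)$. It remains to check that
$$\sqrt2\Big(0.422-\frac4T\Big)>\frac6{T^2}+\frac2\pi\,\frac{k-2}{T^{3/2}\tau^{1/2}}.$$
The left side increases with $\tau$ and the right side decreases, so take $\tau=7.6$. For $k=3$, the left side exceeds $0.063$ and the right side is below $0.061$. For $k\ge4$, the left side exceeds $0.109$. The right side is then below $0.074$, because $(k-2)/(k+7.6)^{3/2}\le1/8$. ∎

### A.2 Proof of Proposition 5.4

**The independent terms.** Let $F_l$ be the distribution function of $\mathcal N(0,t_l)$, with $t_l=0$ for $l\notin S$. As in (3) and Lemma 4.1,
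$$\mathcal D_iG_S^0=\int_0^\infty|\mathcal D_iF_i|\,A\,dx,\qquad-\mathcal D_i\mathcal D_jG_S^0=\int_{\mathbb R}|\mathcal D_iF_i|\,|\mathcal D_jF_j|\prod_{l\ne i,j}F_l\,dx .$$
For $x>0$, the factor $|\mathcal D_iF_i|$ is $\bar\Phi(x/\sqrt{t_i})$ or $\frac12xt_i^{-3/2}\phi(x/\sqrt{t_i})$. For large $k$, on the interval $[\sqrt{2\ln k},\sqrt{2\ln k}+1]$, this factor is at least $k^{-1.02}$, while $A$ and the product are at least $1/2$. This proves the two lower bounds.

**Removing the unmeasured alternatives.** Including $0$ in the maximum adds $\mathbb E(\max_{l\in S}y_l)_-$. This is an integral over the negative orthant against the density
$$\sqrt{T/\tau}\;e^{-(\sum_ly_l)^2/(2\tau)}\prod_{l\in S}t_l^{-1/2}\phi(y_l/\sqrt{t_l}).$$
Bounding the exponential by $1$ shows that this term and its $t$-derivatives of order at most two are $O(\sqrt k\,2^{-k})$. The same holds for $G^0$. In bounding $R$, we may therefore take all maxima over measured alternatives only.

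**An integral representation.** The expected maximum of a centered normal vector depends only on the variances of the differences of its coordinates. So we may replace (9) by
$$\tilde C=\operatorname{diag}(t)-(\mathbf 1-t)(\mathbf 1-t)^T/T .$$
We treat the negative rank-one term by an imaginary shift, a device used for equicorrelated normal variables by Steck and Owen [17]. Let $\varphi_T$ be the $\mathcal N(0,1/T)$ density, and put
$$a_l=\frac x{\sqrt{t_l}},\qquad b_l=\frac{\omega(1-t_l)}{\sqrt{t_l}},\qquad\tilde F_l=\Phi(a_l-\mathrm ib_l).$$
Comparing Fourier transforms shows that the $\mathcal N(0,\tilde C)$ density is
$$\int\varphi_T(\omega)\prod_lt_l^{-1/2}\phi\big(y_l/\sqrt{t_l}-\mathrm ib_l\big)\,d\omega .$$
All integrals converge absolutely, because $|\phi(a-\mathrm ib)|=e^{b^2/2}\phi(a)$, $\sum_lb_l^2\le k\omega^2/50$ and $T\ge0.99k$. Formula (1) now gives
$$R_S=\int\varphi_T(\omega)\,[J(\omega)-J(0)]\,d\omega,\qquad J(\omega)=\int_{\mathbb R}\Big[1_{\{x>0\}}-\prod_{l\in S}\tilde F_l\Big]dx. \tag{18}$$

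**Bounds on $J$.** Below, $c$ and $L$ are positive constants, and $\mathcal E(\omega)$ denotes a bound of the form $L(1+|\omega|)^Le^{k\omega^2/100}$. Integration along horizontal lines gives
$$|\tilde F_l|\le e^{b_l^2/2}\Phi(a_l),\qquad|1-\tilde F_l|\le e^{b_l^2/2}\bar\Phi(a_l).$$
Call $\tilde F_l-1$, $\partial_l\tilde F_l$, $\partial_l^2\tilde F_l$ and their first $\omega$-derivatives *marked factors*. Each is bounded in absolute value by $L(1+|\omega|)^Le^{b_l^2/2}e^{-0.49x_+^2}$.

Consider the product $\prod_l\tilde F_l$ with $m\in\{1,2,3\}$ of its factors replaced by marked factors. For $x>0$, put $s=e^{-0.51x^2}$, so that $\Phi(a_l)\le e^{-cs}$. The product is then bounded by
$$\mathcal E(\omega)\,s^{0.95m}e^{-c(k-3)s}\,e^{-0.005x^2}.$$
Maximizing over $s$ shows that its integral over $x>0$ is at most $\mathcal E(\omega)k^{-0.95m}$. Its integral over $x<0$ is at most $\mathcal E(\omega)2^{-k}$.

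Let $\mathcal D$ apply one of $\nabla_l$, $\partial_l$, $\partial_l^2$ in each of $m\in\{0,1,2\}$ distinct coordinates. Then $-\partial_\omega\mathcal DJ$ is the integral of a sum of $m$ products with $m$ marked factors and $k-m$ products with $m+1$ marked factors. Therefore
$$\big|\mathcal D[J(\omega)-J(0)]\big|\le|\omega|\,\mathcal E(\omega)\,k^{0.05-0.95m}. \tag{19}$$

**Bounds on $R$.** For $T\in[0.9k,2k]$ and $n\le2$,
$$|\partial_T^n\varphi_T(\omega)|\le Lk^{1/2-n}e^{-k\omega^2/4}.$$
On $\varphi_T$, the operator $\partial_l$ acts as $\partial_T$, and $\nabla_l$ acts as an integral of $\partial_T$ over an interval of length at most one.

Apply the product rule for derivatives and differences to (18). Consider a term in which $n$ operators fall on $\varphi_T$ and the operators on $J(\omega)-J(0)$ involve $m$ coordinates. By (19), it is at most
$$k^{0.05-0.95m-n}\int|\omega|\,\mathcal E(\omega)\sqrt k\,e^{-k\omega^2/4}d\omega=O\big(k^{-0.45-0.95(m+n)}\big).$$
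We have $m+n\ge1$ for $\mathcal D_iR_S$ and $\partial_i^2R_S$, and $m+n=2$ for $\mathcal D_i\mathcal D_jR_S$. ∎

### A.3 Proof of Theorem 5.6

Scale the variances to one, and let $\rho=\Sigma_{12}\in[1/6,1)$ be the largest correlation. Measure only alternatives 1 and 2, with effective noise variances $\epsilon_l=\sigma_W^2/z_l$. Let $B$ be their prior covariance matrix, $c_i=(\Sigma_{i1},\Sigma_{i2})$, and $K$ the convex hull of all the $c_i$. By (2),
$$2\sqrt{2\pi}\,v=\sum_d\sqrt{d^T(B+\operatorname{diag}\epsilon)^{-1}d},$$
summed over the edges of $K$. It suffices to show that the mixed derivative in $(\epsilon_1,\epsilon_2)$ is positive at $0$, since a cross inequality then fails for all large $z_1,z_2$.

For an edge $d$, put
$$(\alpha,\beta)=B^{-1}d,\qquad q=\alpha^2+\beta^2+2\rho\alpha\beta,\qquad N_d=\alpha\beta/\sqrt q .$$
Its contribution to the mixed derivative is
$$-N_d\Big(\frac\rho{1-\rho^2}+\frac{\alpha\beta}{4q}\Big).$$
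Since $-\frac1{2(1-\rho)}\le\frac{\alpha\beta}q\le\frac1{2(1+\rho)}$, the factor in parentheses lies between $\frac{7\rho-1}{8(1-\rho^2)}>0$ and $\frac{7\rho+1}{8(1-\rho^2)}$. So only edges with $\alpha\beta>0$ contribute negatively.

We have $c_1=(1,\rho)$, $c_2=(\rho,1)$, and $c_i\in[0,\rho]^2$ for $i\ge3$. Hence $[c_2,c_1]$ is an edge of $K$, which we call the main edge. Orient the boundary so that the main edge runs from $c_2$ to $c_1$. It has $(\alpha,\beta)=(1,-1)$ and $N_d=-1/\sqrt{2(1-\rho)}$. It is therefore enough to prove
$$\sqrt{2(1-\rho)}\sum_{d:\ \alpha\beta>0}N_d<\frac{7\rho-1}{7\rho+1}. \tag{20}$$
Around the boundary of a convex polygon, the total increase and the total decrease of a linear function both equal the length of its range. We apply this fact in two ways.

*Case $\rho\ge0.35$.* The second coordinate lies in $[0,1]$ on $K$ and decreases by $1-\rho$ along the main edge. Along an edge with $\alpha,\beta<0$ it decreases by $\rho|\alpha|+|\beta|$, so these quantities sum to at most $\rho$. For such an edge,
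$$N_d\le\frac{\sqrt{\alpha\beta}}{\sqrt{2(1+\rho)}}\le\frac{\rho|\alpha|+|\beta|}{2\sqrt{2\rho(1+\rho)}}.$$
Edges with $\alpha,\beta>0$ are treated symmetrically, using the increase of the first coordinate. The left side of (20) is thus at most
$$\sqrt{\frac{\rho(1-\rho)}{1+\rho}}\le\sqrt2-1<0.42 .$$
The right side exceeds $0.42$.

*Case $1/6\le\rho\le0.35$.* For $c\in K$, the second coordinate of $B^{-1}c$ lies in $[-\rho^2/(1-\rho^2),1]$, and it decreases by $1$ along the main edge. So the values $|\beta|$ over the edges with $\alpha,\beta<0$ sum to at most $\rho^2/(1-\rho^2)$. For these edges $N_d\le|\beta|$. Adding the symmetric bound for $\alpha,\beta>0$, the left side of (20) is at most
$$\frac{2\sqrt2\,\rho^2}{(1+\rho)\sqrt{1-\rho}}\le2.7\rho^2 .$$
The function $(7\rho-1)/(7\rho+1)-2.7\rho^2$ is concave. It equals $1/13-3/40>0$ at $\rho=1/6$ and exceeds $0.08$ at $\rho=0.35$. This proves (20). ∎
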